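\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,amsfonts}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{thm}{section}

\begin{document}
\title{The Complexity of Deterministic Comparison-Based Selection on Coarse Grained Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to a constant factor, the worst case time of deterministic comparison-based selection among $n$ keys on every connected network $G$ of $p$ one-port processors, provided $n\ge p^w$ for a fixed $w>2$. The time is $\Theta(\kappa(G)\,n/p)$. Here $\kappa(G)$ is the least positive integer $t$ such that $G$ does not have $2^{2^t}$ disjoint nonempty sets, each at least $t$ times as large as its vertex boundary. A single algorithm, which is not told $\kappa(G)$, attains this bound on all networks. For networks of bounded degree and diameter $D$ with $n/p+D\ge p^{\varepsilon}$, for a fixed $\varepsilon>0$, the time is $\Theta(\kappa(G)\,n/p+\sqrt{(n/p)D\log p}+D)$. In particular, a linear array with $n=p^2$ takes $\Theta(p\sqrt{\log p})$ time.
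\end{abstract}

\section{Introduction}
Coarse grained algorithms for the Selection Problem are usually judged by their local work and their number of communication rounds~\cite{Fujiwara,Nowicki,SS99,Tiskin}. Boxer~\cite{Boxer} instead charges communication the time it takes on an arbitrary interconnection network. He finds that the Saukas-Song algorithm~\cite{SS99} takes $\Theta(\frac np\log p)$ time in the worst case, and proposes an algorithm aimed at $\Theta(n/p)$ expected time for uniformly distributed keys when $n\ge p^w$, $w>2$. This raises the question of the best worst case time on a given network, and of which networks allow time $\Theta(n/p)$.

The closest earlier work is Plaxton's~\cite{PlaxtonFOCS,PlaxtonThesis}. He proved a deterministic lower bound of $\Omega(\frac np\log\log p+\log p)$ for networks with a low expansion property, among them trees, meshes, hypercubes and butterflies, and gave an algorithm that matches it when $n/p$ is large. Rajasekaran, Chen and Yooseph~\cite{RCY} give a deterministic algorithm for general networks with time $O(\frac np\log\log p+T_s\log n)$, where $T_s$ bounds the time for sorting, broadcast and prefix operations on $p$ items. These results do not determine the complexity of a general network, which can lie anywhere between $n/p$ and $\frac np\log\log p$. They also leave a gap on meshes when $n/p$ is comparable to the diameter.

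We settle both questions for deterministic comparison-based algorithms on one-port networks. With $\kappa(G)$ as in the abstract, we show (Theorem~\ref{main}) that on every connected network, if $n\ge p^w$ for a fixed $w>2$, the optimal time is
\[ \Theta\!\left(\kappa(G)\,\frac np\right). \]
Thus, in this range, time $O(n/p)$ is possible exactly when the networks have only boundedly many disjoint poorly expanding sets. For networks of bounded degree and diameter $D$ with $n/p+D\ge p^\varepsilon$, we show (Theorem~\ref{bounded}) that the optimal time is
\[ \Theta\!\left(\kappa(G)\,\frac np+\sqrt{\frac np\,D\log p}+D\right). \]
This covers the entire coarse grained range $n\ge p^2$ for such networks, and all $n\ge p$ for meshes of fixed dimension.

Our lower bound adapts Plaxton's adversary, which is built on disjoint poorly expanding sets, and its consequence $\Omega(\kappa(G)n/p)$ should be regarded as an extension of his theorem. Searching among local medians after splitting local data into blocks is also his idea. The main new contributions are an algorithm that meets the lower bound on every network, and the square root term.

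\section{Preliminaries}
\subsection{Model of Computation}
We use the network form of the coarse grained multicomputer of~\cite{Boxer}. The $p\ge2$ processors are the vertices of a connected graph $G$ of diameter $D$. Each starts with $m=n/p$ keys, and the keys are distinct. Given $k$, every processor must end with the $k^{th}$ smallest key.

The network is synchronous and {\em one-port}: in one step a processor may execute one instruction, send one message to a neighbor, and receive one message sent at an earlier step. A message holds at most one key and $O(\log n)$ other bits. Algorithms are {\em deterministic} and {\em comparison-based}: keys can only be stored, sent and compared, and a processor can compare only keys that it holds.

Let $T(G,m)$ be the least worst case running time of such an algorithm. Our lower bounds allow unlimited memory and algorithms designed for $G$ and $m$. Our algorithms use $O(m+D)$ memory per processor, which is $O(n/p)$ when $n\ge p^2$. They assume that a processor knows $n$, $p$, $k$, its number, the numbers of its neighbors, and its part of a fixed spanning tree. Section~\ref{secbounded} also uses a fixed edge coloring and fixed subtrees of that tree.

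Every key must take part in a comparison, and the answer must reach every processor. Hence
\begin{equation}\label{trivial}
T(G,m)\ge \max\{m/2,\;D/2\}.
\end{equation}
For bounded $p$, one processor can collect all the keys and solve the problem in $O(m)$ time. In asymptotic statements we therefore take $p$ to be large.

\subsection{Terminology and notation}
We write $\log$ for $\log_2$. For a set $U$ of processors, $\partial U$ is the set of processors outside $U$ that have a neighbor in $U$. We call $U$ {\em $t$-sheltered} if $U\neq\emptyset$ and $t\,|\partial U|\le|U|$. A union of disjoint $t$-sheltered sets is $t$-sheltered. Let $\nu(t)$ be the largest number of pairwise disjoint $t$-sheltered sets in $G$, and let
\[ \kappa=\kappa(G)=\min\{\,t\in\{1,2,\ldots\} : \nu(t)<2^{2^t}\,\}. \]
Since $\nu(t)\le p$, we have $1\le\kappa\le\log\log p+1$.

A key is {\em live} if the algorithm has not discarded it. The {\em load} of a processor is its number of live keys. When keys are discarded, $k$ is adjusted accordingly.

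\subsection{Sequential operations}
\begin{thm}{\rm\cite{Blum}}\label{seq}
One processor can select from $\lambda$ keys in $O(\lambda)$ time. $\Box$
\end{thm}

By recursive splitting, for $K\ge 2$, a processor can therefore divide $\lambda$ keys in $O(\lambda\log K)$ time into at most $K$ {\em blocks} of at most $\lceil\lambda/K\rceil$ keys, each block lying below the next. Afterwards it can select a key of given rank, count the keys below a given key, or discard the keys outside a given interval, in $O(K+\lambda/K)$ time. Each of these operations scans the list of blocks and opens at most two.

\subsection{Data movement operations}
\begin{thm}{\rm\cite{BM04}}\label{move}
Let $m\ge p$. On any connected network, a value can be broadcast in $O(p)$ time, and $N=O(m)$ values can be gathered to one processor in $O(N+p)$ time. In particular, $p$ values, one per processor, can be summed in $O(p)$ time. $\Box$
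\end{thm}

An iteration of the Saukas-Song algorithm discards at least a quarter of the live keys in time $O(\lambda+p)$, where $\lambda$ bounds the loads. After $O(\log p)$ iterations the live keys fit in one processor. This gives the following.

\begin{thm}{\rm\cite{Boxer,SS99}}\label{SS}
Let $m\ge p$. If all loads are at most $\lambda\le m$, selection can be completed in $O((\lambda+p)\log p+m)$ time. $\Box$
\end{thm}

\section{Analysis of arbitrary selection algorithms}
The adversary below answers comparisons by the familiar method of halving intervals~\cite{BGLY}. It keeps a reserve of keys whose positions are still undecided, and uses it to steer the median into a part of the network that has not done the work needed there. To account for distance, it processes the steps of different processors out of chronological order.

\begin{thm}\label{adversary}
Let $t,J\ge1$ and $d\ge0$ be integers. Let $B=2^{8t}$, $Q=128B$, $m\ge Q$ and $\delta=\lfloor m/Q\rfloor$. Suppose $G$ has $(J+1)Q^J$ pairwise disjoint $2t$-sheltered sets, divided into families $F_0,\ldots,F_J$ of $Q^J$ sets each, such that
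\begin{enumerate}
\item[(a)] for $i<j$, no member of $F_j$ is more than twice as large as a member of $F_i$;
\item[(b)] every member of $F_j$ is at distance at least $d$ from every member of $F_{j+1}$.
\end{enumerate}
Then $T(G,m)>\min\{tm,\;J(d+\delta)\}$.
\end{thm}

\begin{proof}
Let $k=\lceil n/2\rceil$, and suppose an algorithm always stops within $T\le\min\{tm,J(d+\delta)\}$ steps.

\medskip\noindent{\em Classes.}
For each word $\omega$ of length $j\le J$ over the alphabet $\{1,\ldots,B\}$, let $U_\omega$ be a union of $Q^{J-j}$ members of $F_j$, no member being used twice. Each $U_\omega$ is $2t$-sheltered. A key has {\em class} $\omega$ if it starts in $U_\omega$. Keys that start in no $U_\omega$ are added to the class of the empty word $\emptyset$. A key is {\em under} a word if that word is a prefix of its class, possibly all of it. Put
\[ r_\omega=4\left\lfloor \frac{m|U_\omega|}{16B}\right\rfloor, \qquad\mbox{so that}\qquad
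   \frac{4m|U_\omega|}{Q}\le\frac{r_\omega}4 \quad\mbox{and}\quad 4\le r_\omega\le\frac{m|U_\omega|}{4B}. \]
For a letter $a$, the keys under $\omega a$ start in at most $\sum_{i\ge0}B^iQ^{J-j-1-i}\le2Q^{J-j-1}$ of the given sets. By~(a) there are at most $4m|U_\omega|/Q$ such keys. Hence
\begin{equation}\label{under}
\mbox{at most } r_\omega/4 \mbox{ keys are under } \omega a .
\end{equation}
A key that starts in $U_\omega$ {\em escapes} when a processor outside $U_\omega$ first receives it. That processor belongs to $\partial U_\omega$.

\medskip\noindent{\em Answering comparisons.}
Let $x_a=(a-\frac23)/B$ for $1\le a\le B$. These points are not dyadic, and every dyadic subinterval of $(0,1)$ of length at least $1/B$ contains one. Each key carries an open dyadic interval, initially $(0,1)$, which only shrinks. A {\em completion} chooses for each key a number $y$ in its interval, these numbers being distinct from each other and from the $x_a$. A key of class $a_1\cdots a_j$ then has the value $(x_{a_1},\ldots,x_{a_j},y)$, and values are ordered lexicographically. When two keys are compared, the adversary acts as follows.
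\begin{itemize}
\item Suppose the keys have the same class. If their intervals are equal, they receive opposite halves. If one interval properly contains the other, it is replaced by its half that misses the other.
\item Suppose one key has class $\omega$ and the other is under $\omega a$. If the interval of the first contains $x_a$, it is replaced by its half that misses $x_a$.
\end{itemize}
In all other cases nothing changes. The comparison now has the same outcome in all completions, and this outcome is the answer. Each of the two intervals has been halved at most once.

A key not under the word $\omega=a_1\cdots a_i$ is {\em left} (or {\em right}) of $\omega$ if its value is less (or greater) than $(x_{a_1},\ldots,x_{a_i})$ in every completion. It is then on the same side of every extension of $\omega$. Otherwise the key {\em straddles} $\omega$. This happens exactly when its class is $a_1\cdots a_j$ for some $j<i$ and its interval contains $x_{a_{j+1}}$. The adversary can {\em push} such a key to either side by shrinking its interval.

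\medskip\noindent{\em Order of execution.}
Let $V_j$ be the union of $F_j$, and let $\tau_j=j(d+\delta)$. Define
\[ f_j(v)=\min\Big\{T,\ \max_{0\le i\le j}\max\{0,\ \tau_i-\mathrm{dist}(v,V_i)\}\Big\}\quad(0\le j\le J),
   \qquad f_{J+1}(v)=T. \]
Then $0=f_0\le f_1\le\cdots\le f_{J+1}$, and each $f_j$ changes by at most $1$ along a link. In {\em stage} $j$, for $0\le j\le J$, we execute steps $f_j(v)+1,\ldots,f_{j+1}(v)$ of each processor $v$, in order of step number. A step of $v$ depends only on lower-numbered steps of $v$ and its neighbors, and these have already been executed. So we obtain the true run of the algorithm on every completion.

On $V_j$ we have $f_j=\min\{T,\tau_j\}$ and $f_{j+1}\le\min\{T,\tau_j+\delta\}$. The second bound follows from~(b) for $j<J$, and from $T\le\tau_J$ for $j=J$. Thus in stage $j$ a processor of $V_j$ executes at most $\delta$ steps, and a neighbor of $V_j$ at most $\delta+2$.

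\medskip\noindent{\em The invariant.}
At the start of stage $j$ there will be a word $\omega$ of length $j$, a letter $a$, and a set $R$ of $r=r_\omega$ keys such that
\begin{enumerate}
\item[(i)] the keys of $R$ started in $U_\omega$ and have not escaped;
\item[(ii)] $R$ is exactly the set of keys that straddle $\omega a$;
\item[(iii)] exactly $k-r/2$ keys are left of $\omega a$;
\item[(iv)] no key under $\omega a$ has been pushed.
\end{enumerate}
For $j=0$, take $\omega=\emptyset$, $a=1$, and any $r$ keys from $U_\emptyset$. No key is yet left of the word~$1$. By~(\ref{under}), at most $Br/4\le n/16$ keys have a nonempty class, and $r\le n/16$. Hence at least $7n/8\ge k$ keys of class $\emptyset$ lie outside $R$. Push $k-r/2$ of them left and the rest right.

Now run stage $j$. A key of $R$ that is compared during this stage is either compared inside $U_\omega$ or escapes during the stage. So the number of such keys is at most
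\[ 2\delta|U_\omega|+(\delta+2)|\partial U_\omega|\le4\delta|U_\omega|\le r/4 .\]
Push right those of them that still straddle $\omega a$, and let $\ell_1\le r/4$ be the number of them that are left of $\omega a$. Call the other keys of $R$ {\em free}. There are at least $3r/4$ free keys, and all of them straddle $\omega a$.

Suppose $j<J$, and let $\omega'=\omega a$. Class $\omega'$ has $N=m|U_{\omega'}|$ keys. At most $T|\partial U_{\omega'}|\le N/2$ of them have escaped. The others have been compared only inside $U_{\omega'}$, so by~(iv) their intervals have been halved at most $2T|U_{\omega'}|\le2tN$ times in total. At most $N/4$ of these intervals have been halved more than $8t$ times. Therefore at least $N/4$ unescaped keys of class $\omega'$ have intervals of length at least $1/B$. For some letter $b$, at least $N/(4B)\ge r_{\omega'}$ of them straddle $\omega'b$. Let $R'$ consist of $r'=r_{\omega'}$ of these, and push right all other keys of class $\omega'$ that straddle $\omega'b$.

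Let $\ell_2$ be the number of keys under $\omega'$ that are left of $\omega'b$. By~(\ref{under}), $\ell_2+r'\le r/4$. Hence
\[ \ell_3=r/2-\ell_1-\ell_2-r'/2 \]
lies between $0$ and $r/2$. Push $\ell_3$ free keys left and the other free keys right. The number of keys left of $\omega'b$ is now $k-r/2+\ell_1+\ell_2+\ell_3=k-r'/2$. So the invariant holds for $\omega'$, $b$ and $R'$.

Finally suppose $j=J$. The algorithm has stopped, and no key is under $\omega a$. Choose any free key $z$. Push $r/2-1-\ell_1\ge0$ of the other free keys left and the rest right, so that exactly $k-1$ keys are left of $\omega a$. Complete the input, giving $z$ a number below $x_a$ and sufficiently close to it. Then $z$ is the $k^{th}$ smallest key. There are at least two choices of $z$, and the algorithm has the same run for both, so it errs on one of them.
\end{proof}

\begin{cor}\label{lower}
If $m\ge\log p$, then $T(G,m)=\Omega(\kappa m)$ for every connected $G$.
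\end{cor}

\begin{proof}
By~(\ref{trivial}) we may assume $\kappa\ge21$. Let $t=\lfloor(\kappa-1)/20\rfloor$. Since $\nu(\kappa-1)\ge2^{2^{\kappa-1}}$, there are at least $2^{2^{20t}}$ disjoint $2t$-sheltered sets. In particular $m\ge\log p\ge2^{20t}\ge Q=2^{8t+7}$. For $J=2tQ$,
\[ \log\big((J+1)Q^J\big)\le J(8t+8)\le4096\,t^2\,2^{8t}\le2^{20t}. \]
So we can fill $F_0,\ldots,F_J$ with these sets in order of decreasing size. Since $J\delta\ge Jm/(2Q)=tm$, Theorem~\ref{adversary} with $d=0$ gives $T(G,m)>tm$.
\end{proof}

\section{A network-optimal selection algorithm}
The Saukas-Song algorithm loses time because discarding keys need not reduce the largest load, and a general network cannot rebalance its loads quickly. Our algorithm discards keys only until the heavily loaded processors form a set that the network can relieve quickly. The results of Section~\ref{secfacts} show that this point is reached after few probes.

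\subsection{Useful facts about load balancing}\label{secfacts}
Let $C=2^{47}$, so that $\ln C>32$. For an integer $h\ge1$, let
\[ H=8Ch\lceil\log p\rceil, \qquad Z=ChH. \]
Given a set $A$ of processors, put $H$ tokens on each member of $A$ and none elsewhere. The {\em height} of a processor is its number of tokens. A {\em sweep} is the following operation.
\begin{quote}
For $a=H,H-1,\ldots,1$, and within this for $b=0,1,\ldots,a-1$, choose a maximal matching of links between the processors of height $a$ that are not yet senders and the processors of height $b$ that are not yet receivers. The higher end of each chosen link becomes a {\em sender} and the lower end a {\em receiver}. When all pairs $(a,b)$ have been treated, each sender passes one token to its receiver.
\end{quote}
The matchings are chosen by any fixed deterministic rule. A sweep keeps heights nonnegative and does not increase the largest height. We call $A$ {\em $h$-drainable} if no height exceeds $H/2$ after $Z$ sweeps. The empty set is $h$-drainable.

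The next proof uses an exponential potential, as in the analysis of local balancing in~\cite{Ghosh}, and a level set argument for matchings in the spirit of~\cite{OTZ}.

\begin{lem}\label{drain}
If $A$ is not $h$-drainable, there is an $(h/4)$-sheltered set $S$ with $|A\cap S|\ge|S|/8$.
\end{lem}

\begin{proof}
Let $x^\tau$ be the vector of heights after $\tau$ sweeps, and let $\eta=1/(Ch)$. Put
\[ \psi(x)=\frac1\eta\ln\sum_ve^{\eta x_v}, \qquad \pi^\tau_v=\frac{e^{\eta x^\tau_v}}{\sum_ue^{\eta x^\tau_u}}. \]
Let $\gamma_\tau$ be the sum of $\pi^\tau_u-\pi^\tau_v$ over the moves $u\to v$ of sweep $\tau+1$. The vector $\xi=x^{\tau+1}-x^\tau$ has entries in $\{-1,0,1\}$, and $\sum_v\pi^\tau_v\xi_v=-\gamma_\tau$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
\[ \psi(x^{\tau+1})-\psi(x^\tau)=\frac1\eta\ln\sum_v\pi_v^\tau e^{\eta\xi_v}\le-\gamma_\tau+\eta. \]
All heights lie in $[0,H]$, so $\psi(x^0)-\psi(x^Z)\le H$. Hence $\sum_{\tau<Z}\gamma_\tau\le H+\eta Z=2H$. As $\sum_{\tau=hH}^{Z-1}1/\tau\ge\ln C>32$, there is a $\tau$ with $hH\le\tau<Z$ and
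\begin{equation}\label{gain}
\gamma_\tau\le\frac H{16\tau}\le\frac1{16h}.
\end{equation}
Fix this $\tau$, and write $\pi=\pi^\tau$ and $\gamma=\gamma_\tau$.

For each move $u\to v$ of sweep $\tau+1$, put $g^+(u)=g^-(v)=\pi_u-\pi_v$. Let $g^+$ and $g^-$ be zero elsewhere. Both functions are nonnegative and sum to $\gamma$. We claim that
\begin{equation}\label{link}
\pi_u-\pi_v\le g^+(u)+g^-(v)\quad\mbox{whenever $u$ and $v$ are neighbors.}
\end{equation}
This is clear unless $u$ is higher than $v$. In that case, consider the moment when their pair of heights has just been treated. By maximality, either $u$ sends to a processor no higher than $v$, or $v$ receives from a processor no lower than $u$. Either event gives~(\ref{link}).

Since $A$ is not $h$-drainable, $\psi(x^\tau)\ge\max_vx^\tau_v>H/2$. The entropy of $\pi$ is at most $\ln p$, so
\[ \sum_v\pi_vx^\tau_v=\psi(x^\tau)+\frac1\eta\sum_v\pi_v\ln\pi_v\ge\frac H2-\frac{\ln p}\eta\ge\frac{3H}8. \]
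In any sweep the senders are distinct and the receivers are distinct. By~(\ref{link}), each of the first $\tau$ sweeps therefore raised $\sum_v\pi_vx_v$ by at most $2\gamma$. Using~(\ref{gain}), we get $H\sum_{v\in A}\pi_v\ge3H/8-2\gamma\tau\ge H/4$.

For $\theta>0$ let
\[ S_\theta=\{u:\pi_u-g^+(u)>\theta\},\qquad Y_\theta=\{v:\pi_v+g^-(v)>\theta\}. \]
By~(\ref{link}), $S_\theta\cup\partial S_\theta\subset Y_\theta$. Also $\pi_u-g^+(u)>0$ for all $u$. Integrating over $\theta>0$ gives $\int|S_\theta|=1-\gamma$ and $\int|Y_\theta|=1+\gamma$, and so
\[ \int|\partial S_\theta|\le2\gamma\le\frac1{8h},\qquad \int|A\cap S_\theta|\ge\frac14-\gamma\ge\frac3{16}. \]
Thus $8|A\cap S_\theta|-|S_\theta|-2h|\partial S_\theta|$ has integral at least $\frac32-1-\frac14>0$, and is positive for some $\theta$. The set $S=S_\theta$ is then nonempty, $|A\cap S|\ge|S|/8$, and $2h|\partial S|\le7|S|$.
\end{proof}

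Disjoint sets $A$ may yield sets $S$ that overlap heavily. The next lemma removes the overlap while losing only a constant factor in the sheltering. The loss in the number of sets is large, but it is harmless because that number enters $\kappa$ through a double logarithm.

\begin{lem}\label{uncross}
Let $t,\alpha\ge1$ be integers and $N\ge(512t\alpha)^{257t}$. Let $S_1,\ldots,S_N$ be $64t$-sheltered sets having pairwise disjoint subsets $A_i\subset S_i$ with $|A_i|\ge|S_i|/8$. Then $\nu(t)\ge\alpha$.
\end{lem}

\begin{proof}
If $U\subset W\ne\emptyset$, then $\partial U\subset\partial W\cup(W\setminus U)$. It follows that
\begin{equation}\label{trim}
|\partial W|+|W\setminus U|\le\frac{|W|}{2t}\quad\mbox{implies that $U$ is $t$-sheltered,}
\end{equation}
since in that case $t|\partial U|\le|W|/2\le|U|$. There are two cases.

\begin{itemize}
\item Suppose $\lfloor\log|S_i|\rfloor$ takes at least $4t\alpha$ values. Using every $4t$-th value, choose $W_1,\ldots,W_\alpha$ among the $S_i$ with $|W_{a+1}|\le2^{1-4t}|W_a|\le|W_a|/(8t)$. The sets $U_a=W_a\setminus\bigcup_{a'>a}W_{a'}$ are disjoint, and $|W_a\setminus U_a|\le|W_a|/(4t)$. By~(\ref{trim}) they are $t$-sheltered.

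\item Otherwise let $L=256t$ and $M=2\alpha L$. For some $s$, at least $N/(4t\alpha)\ge M^L$ of the $S_i$ have sizes in $[s,2s)$. List these in uniformly random order. Let $g(i)$ be the expected number of members of the $i^{th}$ set that lie in no earlier set. By symmetry, $g(i)$ is also the expected number of members of the set in any fixed position that avoid the sets in $i-1$ other fixed positions. Hence $g$ is nonincreasing, and $0\le g\le2s$. So some $r\in\{1,M,\ldots,M^{L-1}\}$ satisfies
\[ g(r)-g(Mr)\le2s/L. \]
Divide the first $Mr$ positions into $2\alpha$ groups of $b=Lr$ positions. Let $W_a$ be the union of the sets in group $a$, and let $U_a=W_a\setminus\bigcup_{a'\ne a}W_{a'}$. The $U_a$ are disjoint, and by symmetry
\[ E|W_a|=\sum_{i=1}^bg(i)\le2sr+b\,g(r),\qquad E|U_a|=\sum_{i=Mr-b+1}^{Mr}g(i)\ge b\,g(Mr). \]
Therefore $E|W_a\setminus U_a|\le4sb/L=sb/(64t)$. By Markov's inequality, $|W_a\setminus U_a|\le sb/(32t)$ with probability at least $1/2$. Fix an order in which this holds for at least $\alpha$ groups. Every group has $|\partial W_a|\le 2sb/(64t)=sb/(32t)$, and $|W_a|\ge sb/8$ because the $A_i$ are disjoint. So~(\ref{trim}) applies to at least $\alpha$ of the $U_a$.\qedhere
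\end{itemize}
\end{proof}

\begin{cor}\label{few}
Let $h=256\kappa$. A family of pairwise disjoint sets, none of which is $h$-drainable, has fewer than $2^{2^h}$ members.
\end{cor}

\begin{proof}
For each member $A$, Lemma~\ref{drain} gives a $64\kappa$-sheltered set $S$ with $|A\cap S|\ge|S|/8$. The sets $A\cap S$ are disjoint. Since $\nu(\kappa)<2^{2^\kappa}$, Lemma~\ref{uncross} shows that the number of members is less than $(512\kappa\,2^{2^\kappa})^{257\kappa}$. The logarithm of this bound is $257\kappa(9+\log\kappa+2^\kappa)\le2^{11+2\kappa}\le2^h$.
\end{proof}

\subsection{Algorithm}
\begin{thm}\label{main}
There is a deterministic comparison-based algorithm that, on every connected one-port network $G$ with $m\ge p$, solves the Selection Problem in $O(\kappa m)+p^{1+o(1)}$ time, without being given $\kappa$. Consequently, for fixed $w>2$ and $n\ge p^w$,
\[ T(G,n/p)=\Theta\!\left(\kappa(G)\,\frac np\right), \]
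where the constants depend only on $w$.
\end{thm}

\begin{proof}
Color the link between processors numbered $u$ and $v$ with $u+v \bmod p$. Each color class is a matching, so going through the colors in turn computes each maximal matching of a sweep in $O(p)$ time. Hence, for $h=O(\log\log p)$, the network can {\em test} whether a marked set is $h$-drainable in $O(ZH^2p)=p\log^{O(1)}p$ time. A test uses only counters and moves no keys.

The algorithm works in phases. At the start of a phase all loads are at most $\lambda$, and initially $\lambda=m$. While $\lambda>m/\log p$, we do the following.

\begin{enumerate}
\item Each processor with live keys finds their median. These local medians are gathered to one processor and sorted. By Theorems~\ref{seq} and~\ref{move} this takes $O(\lambda+p\log p)$ time. List these processors in the order of their medians. A {\em run} is a possibly empty set of consecutive processors of the list. A nonempty run is marked by broadcasting its first and last medians.

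\item Let $h^*=\lfloor\frac12\log\log p\rfloor$. For $h=1,2,\ldots,h^*$ in turn, try to cut the list into $h$-drainable runs separated by single processors, as follows.

If the remaining list is $h$-drainable, it is the last run. Otherwise bisect, keeping an $h$-drainable prefix (initially empty) and a longer prefix that is not $h$-drainable, until their lengths differ by one. The shorter prefix is the next run, and the median of the processor after it is the next {\em pivot}. Continue beyond that processor. Abandon this $h$ if the number of pivots reaches $2^{2^h}$.

Use the first $h$ that is not abandoned. If all are abandoned, set $h=\lceil\log\log p\rceil+1$, make every local median a pivot, and let all runs be empty. In either case there are fewer than $2^{2^h}$ pivots.

The longer prefixes found for one value of $h$ are disjoint and not $h$-drainable. By Corollary~\ref{few}, the value $256\kappa$ is not abandoned if it is tried. So either $h\le256\kappa$, or $h^*<256\kappa$ and $h\le2h^*+4$. Thus $h=O(\kappa)$.

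This step makes $O(h^*\,2^{\sqrt{\log p}}\log p)=p^{o(1)}$ tests, and takes $p^{1+o(1)}$ time.

\item Each processor divides its live keys into at most $2^h$ blocks, in $O(h\lambda)$ time. We locate the answer among the pivots by binary search. A probe broadcasts a pivot, counts the smaller keys in each processor, and sums the counts. This takes $O(\lambda/2^h+2^h+p)$ time. There are at most $2^h=O(\log p)$ probes, so the search takes $O(\lambda+p\log p)$ time.

If a pivot is the answer, we broadcast it and stop. Otherwise the answer lies strictly between consecutive pivots $y<y'$, where we allow $y=-\infty$ and $y'=\infty$. Let $A$ be the run between them.

\item Discard the keys outside $(y,y')$, in $O(\lambda+p)$ time. A processor outside $A$ either had no live keys or had its median outside $(y,y')$. So its load is now at most $\lambda/2$.

\item Each processor of $A$ keeps up to $\lfloor\lambda/2\rfloor$ keys, and packs the rest into $H$ possibly empty packets of at most $\lceil\lambda/(2H)\rceil$ keys. We perform the $Z$ sweeps for $A$ with these packets as the tokens. In a sweep a processor sends at most one packet and receives at most one, so the time is
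\[ O(Z\lambda/H)+p^{1+o(1)}=O(h\lambda)+p^{1+o(1)}. \]
Since $A$ is $h$-drainable, every load is then at most
\[ \frac\lambda2+\frac H2\Big(\frac\lambda{2H}+1\Big)\le\frac{7\lambda}8, \]
because $\lambda>m/\log p\ge4H$ for large $p$. Replace $\lambda$ by $7\lambda/8$.
\end{enumerate}

A phase takes $O(\kappa\lambda)+p^{1+o(1)}$ time. There are $O(\log\log p)$ phases and $\lambda$ decreases geometrically, so together they take $O(\kappa m)+p^{1+o(1)}$ time. Once $\lambda\le m/\log p$, Theorem~\ref{SS} finishes in $O(m+p\log p)$ time.

If $n\ge p^w$, then $m\ge p^{w-1}$, so the term $p^{1+o(1)}$ is $O(m)$. The matching lower bound is Corollary~\ref{lower}.
\end{proof}

\begin{cor}\label{dichotomy}
Fix $w>2$. For a family of connected networks, the following are equivalent.
\begin{enumerate}
\item $T(G,n/p)=O(n/p)$ for all members $G$ and all $n\ge p^w$.
\item There are constants $q$ and $c>0$ such that, among any $q$ disjoint nonempty sets in any member, some set $U$ has $|\partial U|\ge c|U|$.
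\end{enumerate}
If the networks are regular of bounded degree, these are also equivalent to the following.
\begin{enumerate}
\item[3.] For some fixed $q$, the $q^{th}$ smallest eigenvalue $\mu_q$ of the normalized Laplacian is bounded away from $0$ over all members with at least $q$ processors.
\end{enumerate}
\end{cor}

\begin{proof}
The first statement holds exactly when $\kappa$ is bounded, by Theorem~\ref{main}. So does the second, by the definition of $\kappa$. For a $\Delta$-regular graph, let $\rho_q$ be the minimum, over all families of $q$ disjoint nonempty sets, of the largest ratio of the number of links leaving a set $U$ of the family to $\Delta|U|$. Lee, Oveis Gharan and Trevisan~\cite{LOT} show that $\mu_q/2\le\rho_q\le O(q^2)\sqrt{\mu_q}$. The number of links leaving $U$ lies between $|\partial U|$ and $\Delta|\partial U|$, so the last equivalence follows.
\end{proof}

Intermediate values of $\kappa$ occur. Join $q\ge4$ complete networks, each with at least $2\log q$ processors, into a chain by single links. Each of them is $(\log q)$-sheltered, so $\nu(\log q)\ge q$. A $2$-sheltered set contains more than half of one of them, so $\nu(2)\le q$. Hence for $n\ge p^w$ this machine has selection time $\Theta(\frac np\log\log q)$.

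\section{Networks of bounded degree}\label{secbounded}
When $n/p$ is smaller, the diameter affects the running time. We first show that a large diameter supplies the sets needed in Theorem~\ref{adversary}.

\begin{lem}\label{layers}
Fix $0<\beta\le1$, and suppose $D\ge p^\beta$ with $p$ large. Then $G$ has two families of at least $p^{\beta/3}$ sets each, at distance $\Omega(D)$ from one another, such that all the sets are pairwise disjoint, $(\log p)$-sheltered, and equal in size to within a factor of $2$. In particular, $\kappa=\Theta(\log\log p)$.
\end{lem}

\begin{proof}
Let $L=\lceil\log p\rceil$. Divide the processors into layers by their distance from one end of a diameter. Form $N=\lfloor D/(2L^2+1)\rfloor$ disjoint windows of $2L^2+1$ consecutive layers. In one window, let $U_i$ be the union of the layers within $i$ of the middle layer, for $0\le i\le L^2$. If $i<L^2$ and $U_i$ is not $L$-sheltered, then $|U_{i+1}|>(1+1/L)|U_i|$. This cannot hold for all $i<L^2$, since $(1+1/L)^{L^2}\ge p$. So we can choose an $L$-sheltered set in each window.

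The possible sizes are covered by $O(1)$ ranges of the form $(\sigma p^{-\beta/2},\sigma]$. Hence $\Omega(N)$ of the chosen sets have sizes in one such range. In the order of the windows, the first third and the last third of these are separated by $\Omega(N)$ windows, and so by distance $\Omega(D)$. Within each of these two thirds, merge sets greedily into unions with sizes in $[\sigma,2\sigma)$. A union uses at most $p^{\beta/2}+1$ sets, so each third yields $\Omega(p^{\beta/2}/\log^2p)\ge p^{\beta/3}$ unions. Finally, $\kappa\le\log p$ gives $2^{2^\kappa}>\nu(\kappa)\ge p^{\beta/3}$.
\end{proof}

The next algorithm combines blocks with the merging of quantile summaries, a technique of~\cite{GK,MP}.

\begin{lem}\label{summary}
Fix $\Delta$ and $0<\beta\le1$. Let $G$ have maximum degree at most $\Delta$, and let $D^*=\max\{D,p^\beta\}$. If all loads are at most $\lambda$, where $\lambda\ge1$, selection can be performed in time
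\[ O\big(\lambda\log\log p+\sqrt{\lambda D^*\log p}+D^*\big). \]
\end{lem}

\begin{proof}
Let $y=\lfloor p^{\beta/4}\rfloor$ and $\ell=\lceil\log p/\log y\rceil=O(1)$. Walk around a breadth-first spanning tree, crossing each link twice, and number the processors by first visit. For $0\le i\le\ell$, divide them into {\em level $i$ groups} of $y^i$ consecutive processors, the last group possibly smaller. The part of the walk from the first visit of a group's first member to that of its last member spans a subtree of diameter at most $2D$ that contains the group. At each level a link lies in at most two of these subtrees. As degrees are bounded, all groups of one level can simultaneously gather $b$ items each to their first members, by pipelining, in $O(D+b)$ time. Broadcasts and sums take $O(D)$ time.

Let $s$ be an integer with $(2\ell+3)^2\le s\le y$. To {\em compress} a multiset of $b$ keys, cut it in sorted order into pieces of $\lceil b/s\rceil$ keys, the last possibly smaller, and replace every key by the largest of its piece. The result is stored as at most $s$ keys with multiplicities. For any key $z$, compression lowers the number of members that are at most $z$ by an amount between $0$ and $b/s$.

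Each processor first divides its keys into at most $K=s\lceil\log p\rceil$ blocks, in $O(\lambda\log K)$ time. While the number $N$ of live keys exceeds $\lambda+s$, we do the following.
\begin{itemize}
\item Each processor computes the compression of its live keys by at most $s$ selections. This takes $O(s(K+\lambda/K))=O(D^*+\lambda/\log p)$ time.
\item For $i=1,\ldots,\ell$, each level $i$ group gathers the multisets of its at most $y$ subgroups, merges them, and compresses the result. This takes $O(D+ys\log p)=O(D^*)$ time.
\item Let $Y$ be the final multiset, which has $N$ members, and let $e=\lfloor(\ell+1)N/s\rfloor$. Let $z_1$ and $z_2$ be the members of $Y$ of ranks $k-e$ and $k$, with $z_1=-\infty$ if $k\le e$. Broadcast them, and discard all keys outside $[z_1,z_2]$. This takes $O(D^*+\lambda/\log p)$ time.
\end{itemize}
The rank of a live key $z$ exceeds the number of members of $Y$ that are at most $z$ by an amount between $0$ and $e$. So keys below $z_1$ have rank less than $k$, keys above $z_2$ have rank greater than $k$, and keys in $[z_1,z_2)$ have ranks in $[k-e,k+e)$. Thus the answer is kept, and at most $2e+1\le(2\ell+3)N/s\le N/\sqrt s$ keys remain live.

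Initially $N\le p\lambda$, so there are $O(\log p/\log s)$ iterations. The remaining keys are gathered and treated sequentially in $O(\lambda+D^*)$ time. The total time is
\[ O\Big(\lambda\log\log p+\lambda\log s+\frac{D^*\log p}{\log s}\Big). \]
Choose the admissible $s$ whose logarithm is nearest to $x=\sqrt{D^*\log p/\lambda}$. Then $\log s=O(1+x)$ and $\log s=\Omega(\min\{x,\log p\})$, which gives the stated bound.
\end{proof}

\begin{thm}\label{bounded}
Fix $\Delta$ and $\varepsilon>0$. Let $G$ be a connected network of maximum degree at most $\Delta$ and diameter $D$, and suppose $m+D\ge p^\varepsilon$. Then
\[ T(G,m)=\Theta\big(\kappa(G)\,m+\sqrt{mD\log p}+D\big), \]
where the constants depend only on $\Delta$ and $\varepsilon$.
\end{thm}

\begin{proof}
We may assume $\varepsilon\le1$. Let $\beta=\varepsilon/2$. There are two cases.

\begin{itemize}
\item Suppose $D<p^\beta$. Then $m\ge p^{\varepsilon}/2$, so the claim is that $T(G,m)=\Theta(\kappa m)$. The lower bound is Corollary~\ref{lower}.

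For the upper bound, run the phases of Theorem~\ref{main} with three changes. Broadcasts and sums use a breadth-first tree and take $O(D)$ time. Maximal matchings use a fixed proper edge coloring with at most $2\Delta$ colors and take $O(1)$ time. The local medians are not gathered or sorted; whenever the median in a given position of the list is needed, it is found in $O(p^\beta)$ time by Lemma~\ref{summary} with $\lambda=1$.

A phase uses $p^{o(1)}$ of these operations, and $m/\log p\ge4H$ still holds. So the phases take $O(\kappa m)+p^{\beta+o(1)}=O(\kappa m)$ time. Finish by Lemma~\ref{summary} with $\lambda=m/\log p$, in $O(m)$ time.

\item Suppose $D\ge p^\beta$. By Lemma~\ref{layers}, $\kappa=\Theta(\log\log p)$, so Lemma~\ref{summary} with $\lambda=m$ gives the upper bound.

The lower bound $\Omega(D)$ is in~(\ref{trivial}). The bound $\Omega(\kappa m)$ is Corollary~\ref{lower} if $m\ge\log p$, and otherwise $\kappa m\le D$. For the middle term, let $x=\sqrt{D\log p/m}$, so that
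\[ \sqrt{mD\log p}=xm=\frac{D\log p}x. \]
If $x<1$ or $x>\log p$, this is at most $m+D$, and~(\ref{trivial}) suffices. Otherwise let
\[ t=\lceil\beta x/200\rceil,\qquad Q=2^{8t+7},\qquad J=\left\lfloor\frac{\beta\log p}{4\log Q}\right\rfloor. \]
For large $p$ we have $2t\le\log p$ and $Q\le p^{\beta/8}\le D/\log p\le m$. Also $t=\Theta(x)$, $J\ge2$, $J=\Theta(\log p/x)$, and $(J+1)Q^J\le p^{\beta/3}$. Take $F_0,F_2,\ldots$ from one family of Lemma~\ref{layers} and $F_1,F_3,\ldots$ from the other. Theorem~\ref{adversary} applies with $d=\Omega(D)$, and gives
\[ T(G,m)>\min\{tm,Jd\}=\Omega\big(\sqrt{mD\log p}\big).\qedhere \]
\end{itemize}
\end{proof}

A mesh of fixed dimension $c$ has bounded degree and $D=\Theta(p^{1/c})$. Theorem~\ref{bounded} and Lemma~\ref{layers} therefore give the following.

\begin{cor}
On a mesh of fixed dimension $c\ge1$ with equal side lengths, for every $m=n/p\ge1$,
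\[ T(G,m)=\Theta\big(m\log\log p+\sqrt{m\,p^{1/c}\log p}+p^{1/c}\big). \]
In particular, a linear array with $n=p^2$ has $T(G,m)=\Theta(p\sqrt{\log p})$. $\Box$
\end{cor}

\section{Further remarks}
For $n\ge p^w$ with $w>2$, the worst case cost of deterministic comparison-based selection on a one-port network depends, up to a constant factor, on the single parameter $\kappa(G)$. A few bottlenecks do no harm: two complete networks joined by one link select in $\Theta(n/p)$ time. On a linear array at $n=p^2$, by contrast, the optimal time exceeds both $\frac np\log\log p$ and the diameter.

The lower bounds do not apply to algorithms that use random choices or inspect the bits of keys, nor to expected time under a distribution of inputs as in~\cite{Boxer}. We have made no attempt to reduce the constants, which are far too large for practice. Within the coarse grained range $n\ge p^2$, the case we have not settled is that of networks of unbounded degree with $n=p^{2+o(1)}$.

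\end{document}
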